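# Near-Optimal Regret with Finitely Many Memory States for Heavy-Tailed Multi-Armed Bandit Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Deterministic Sequencing of Exploration and Exploitation (DSEE) of Vakili, Liu, and Zhao treats heavy-tailed rewards either with one running mean per arm and polynomial regret, or with a growing store of samples and logarithmic regret. We determine how far the memory can be reduced when the player has a clock and may randomize. The rewards have a known bound on their $p$th moment, $p>1$, or lie in $[0,1]$. For $N$ arms, $N+16$ memory states give $O(\log T)$ regret on every instance, with no knowledge of the gaps. Next, consider instances whose best mean is at least $c$ above every suboptimal mean and at least $c$ below the largest possible mean. To bring the leading constant of the regret within a factor $1+\epsilon$ of the optimum on these instances, $N+O(Q\log^2Q)$ states suffice, where $Q=\epsilon^{-1/2}\log(1/c)$. For small $c$ and $\epsilon$, every uniformly good policy needs $\Omega(Q)$ states. For fixed $N$, the memory required is thus $\log_2\log(1/c)+\frac12\log_2(1/\epsilon)$ bits up to lower-order terms. For Bernoulli rewards with means in $[1/4,3/4]$, fixed $N$, and any fixed factor above one, $\Theta(\log(1/c))$ states are necessary and sufficient. All guarantees are asymptotic in $T$.

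## I. Introduction

### A. Multi-Armed Bandit and Memory

In the multi-armed bandit (MAB) problem, a player repeatedly chooses among $N$ arms with unknown reward distributions. Lai and Robbins [2] showed that a policy which performs well on all instances must have regret at least $(C^*-o(1))\log T$, for an explicit constant $C^*$ depending on the instance. Burnetas and Katehakis [3] extended this bound to general classes of distributions. It is attained for bounded rewards [4] and for rewards with a known moment bound [6], by policies that retain the empirical distribution of each arm.

Vakili, Liu, and Zhao [1] proposed DSEE, in which the exploration times are fixed in advance. One advantage they identify is its low memory requirement under heavy tails, and they give two policies.

- The first keeps a sample mean for each arm. It needs no moment bound and has regret $O(T^{1/p})$ when a moment of order $p\in(1,2]$ is finite.
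- The second stores $O(\log T)$ samples. It has logarithmic regret, given a moment bound and a lower bound on the gap.

They also report that the leading constant of DSEE is often worse than that of specialized policies. This raises two questions. How little memory is enough for logarithmic regret under heavy tails? How much more is needed for a nearly optimal leading constant?

### B. Deterministic Sequencing with Optional Exploration

A real register can hold any amount of information, so we measure memory by the number of states. We keep the resource on which DSEE is built, a calendar fixed in advance. We depart from DSEE in one respect: the player may decline an exploration slot and play the arm it currently favors.

Once the favored arm is optimal, a declined slot costs no regret. The calendar can therefore reserve separate slots for every situation the player might be in, and the player waits for its own turn. The position in the calendar then supplies most of the information that would otherwise be stored.

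With this approach, $N+16$ states give logarithmic regret on every instance (Theorem 1). For up to sixteen arms, that is five bits. With $N+O(Q\log^2Q)$ states, where $Q=\epsilon^{-1/2}\log(1/c)$, the leading constant is at most $(1+\epsilon)C^*$ on all instances that are $c$-separated in the sense of Sec. II (Theorem 2). Both results assume a known moment bound or a known bounded support.

### C. Limits of Finite Memory

For small $c$ and $\epsilon$, the second guarantee requires $\Omega(Q)$ states (Theorem 3). This bound comes from the information lost when a reward is read into a finite memory.

A Bernoulli reward can be read without loss, but information is still lost as observations are combined. We show that for means in $[1/4,3/4]$, a uniformly good policy with $S$ states plays an arm with small gap $\Delta$ at least $\Omega(\log(1/\Delta)/S)$ times as often as the Lai–Robbins bound requires (Theorem 4). Finally, the exact constant $C^*$ is attainable on all instances with best mean below one if and only if the memory grows without bound, at any rate (Theorem 5).

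### D. Related Work

For two Bernoulli arms, Cover [8] attained the optimal average reward with finite memory and a clock. Cover and Hellman [9] showed that this is impossible without a clock. Liau, Price, Song, and Yang [10] obtained logarithmic regret for bounded rewards with $O(1)$ words of $O(\log T)$ bits each, losing a logarithmic factor in the ratio of the gaps. Recent work studies minimax regret under memory and batch constraints [11], [12], and logarithmic regret for posterior sampling with bounded memory [13]. Logarithmic regret under heavy tails is due to Bubeck, Cesa-Bianchi, and Lugosi [5]. We know of no earlier result that determines the number of states needed to approach $C^*$.

Several of our tools are borrowed. Lemma 1 combines Cover's run tests [14] with AND/OR amplification [15]. Recursion without a stack appears in the work of Braverman, Garg, and Zamir on the coin problem [16]. Lemma 3 uses the dual formulas of [4], [6], [7] and the first-order condition for log-optimal betting [17]. The proof of Theorem 3 combines the inverse-square law of quantization [18] with a likelihood ratio spread over many scales, a device from [19], [20].

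## II. The Finite-Memory MAB

Throughout, $\mathcal M$ is one of two known classes of distributions:

- $\mathcal M_p$, for a given $p>1$: all distributions with $\mathbb E|X|^p\le1$. Any other moment bound reduces to this by scaling.
- $\mathcal M_\infty$: all distributions on $[0,1]$. Where an exponent is needed for this class, take $p=2$.

An instance is $\mathcal F=(f_1,\dots,f_N)\in\mathcal M^N$, $N\ge2$. Arm $n$ gives i.i.d. rewards with law $f_n$ and mean $\theta_n$. Let $\theta^*=\max_n\theta_n$ and $\Delta_n=\theta^*-\theta_n$. If $\tau_n(T)$ counts the plays of arm $n$ up to time $T$, the regret is
$$R_T(\mathcal F)=\sum_n\Delta_n\,\mathbb E[\tau_n(T)].$$

**Definition 1.** A policy with $S$ states has a memory $Y_t\in\{1,\dots,S\}$, with $Y_1$ fixed. At time $t$, it draws an arm $A_t$ from a law depending only on $(t,Y_t)$ and receives a reward $X_t$. It then draws $Y_{t+1}$ from a law depending only on $(t,Y_t,A_t,X_t)$.

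The clock and the time-dependent rules are not charged to the memory. A policy is *uniformly good* on a set of instances if $R_T=o(T^a)$ for every $a>0$ on each of them. Unless stated otherwise, the set is $\mathcal M^N$. Define
$$K(f,\theta)=\inf\{\mathrm{KL}(f\|g):g\in\mathcal M,\ \mathbb E_gX\ge\theta\},\qquad C^*(\mathcal F)=\sum_{n:\Delta_n>0}\frac{\Delta_n}{K(f_n,\theta^*)}.$$
When $\theta^*<1$, every uniformly good policy has $\liminf R_T/\log T\ge C^*$, whatever its memory [3].

We use the following duality, from [4] for $\mathcal M_\infty$ and [6], [7] for $\mathcal M_p$. If $f\in\mathcal M$ and $\mathbb E_fX<\theta<1$, then
$$K(f,\theta)=\max_\Lambda\mathbb E_f\log\Lambda(X),\qquad \Lambda(x)=1+\lambda_1(\theta-x)+\lambda_2(|x|^p-1).\tag{1}$$
For $\mathcal M_p$, the maximum is over $\lambda_1,\lambda_2\ge0$ with $\Lambda\ge0$ on $\mathbb R$. For $\mathcal M_\infty$, it is over $\lambda_1\ge0$, $\lambda_2=0$ with $\Lambda\ge0$ on $[0,1]$.

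An instance is *$c$-separated* if $\theta^*\le1-c$ and every nonzero $\Delta_n$ is at least $c$. Constants in bounds on the number of states depend only on $\mathcal M$.

## III. The Optional Exploration Approach

We first reduce the design of a policy to the design of finite tests of a single arm. We then construct two families of such tests.

### A. The General Structure

A *program* is a finite-state policy of finite length that may also *rest*, that is, observe nothing in a step. Its final state determines an output, $+$ or $-$. A *probe* is a program that plays only one designated arm. If that arm has law $f$, we write $\alpha(f)$ for the probability of $+$ and $m(f)$ for the expected number of plays.

The AND of a list of programs calls them in order on a common set of states. After the first output $-$, it rests in one extra state until the end of the list and outputs $-$. Otherwise it outputs $+$. The OR is defined symmetrically. Each operation adds one state, however long the list is.

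**Lemma 1.** Let $\Pi$ be a program with $s$ states that outputs $+$ with probability $q$, and let $r\ge1$.

(a) There is a program, called a *round*, with $s+2$ states and $O(r^2)$ scheduled calls to $\Pi$, with the following properties. If $q\le\beta<1/2$, it outputs $+$ with probability at most $\beta/(1-2\beta)$. If $q\ge1-\gamma\ge3/4$, it outputs $-$ with probability at most $e^{-r}$ and executes at most $1+C_1\gamma$ calls in expectation. Here $C_1$ is an absolute constant.

(b) Given $0<q_0<q_1<1$, there is a program with $s+5$ states and $O_{q_0,q_1}(r^3)$ scheduled calls that outputs $+$ if $q\ge q_1$ and $-$ if $q\le q_0$, with error probability at most $e^{-r}$.

*Proof.* (a) An attempt of length $l$ is the AND of $l$ calls. Take a single OR of $2^{l-1}$ attempts of length $l$ for $l=1,\dots,\lceil\log_{3/2}2r\rceil$, in this order. This schedules $O(r^2)$ calls.

If $q\le\beta$, the probability of $+$ is at most $\sum_l2^{l-1}\beta^l\le\beta/(1-2\beta)$. If $q\ge3/4$, all attempts of length $l$ fail with probability at most $\exp(-\frac12(3/2)^l)$, which gives the bound $e^{-r}$. Calls after the first are executed only if the first fails. Hence we may take
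$$C_1=4+\sum_{l\ge3}l\,2^{l-1}\exp\big(-\tfrac12(3/2)^{l-1}\big).$$

(b) Choose $l$ with $3(q_0/q_1)^l\le1/4$. The OR of $\lceil2q_1^{-l}\rceil$ attempts of length $l$ outputs $+$ with probability at least $3/4$ if $q\ge q_1$, and at most $1/4$ if $q\le q_0$. Apply (a) to it with parameter $3r$, and take the AND of $\lceil2r\rceil$ rounds. The two error probabilities are at most $3re^{-3r}$ and $2^{-2r}$, and both are at most $e^{-r}$. ∎

Lemma 1(b) yields three tests, each of length $O(r^3)$ and error probability $e^{-r}$.

- *Mean test.* Play an arm, clip the reward to $[-B,B]$ to get $\bar X$, and output $+$ with probability $(B+\bar X)/(2B)$. This uses two states. Clipping changes the mean by at most $B^{1-p}$. For any $\theta$ and $\kappa>0$, a large $B$ therefore gives a seven-state probe that distinguishes mean at most $\theta$ from mean at least $\theta+\kappa$, uniformly over $\mathcal M$.
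- *Duel.* Apply the same step to arm $i$ or arm $n$, chosen at random, and negate the output for arm $n$. This gives a seven-state program that outputs $+$ if $\theta_i\ge\theta_n+\kappa$ and $-$ if $\theta_n\ge\theta_i+\kappa$.
- *Cost test.* Pad an $s$-state probe with rests to a length $L>\bar m$. Stop it at step $t$ with conditional probability $1/(L-t+1)$, and record in two extra states whether that step was a play. The stopping step is uniform, so it is a play with probability $m(f)/L$. Thus $s+7$ states distinguish $m(f)\le\bar m-\kappa$ from $m(f)\ge\bar m$, for $0<\kappa<\bar m$.

Now fix a countable family $\mathcal P$ of probes with at most $s$ states, $s\ge2$. A *candidate* consists of a probe $\Pi\in\mathcal P$ and rational numbers $\theta,\beta,\gamma,\bar m,\kappa$ such that $0<\beta<1/3$, $0<\kappa<\gamma\le1/4$, $\kappa<\bar m$, and
$$\alpha(g)\le\beta\quad\text{for all }g\in\mathcal M\text{ with }\mathbb E_gX\ge\theta.\tag{2}$$
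Its *rate* is $\bar m(1+C_1\gamma)/\log\frac{1-2\beta}\beta$. Enumerate the candidates. The policy in Fig. 1 holds a favored arm, called the *incumbent*, and uses the first $J_k$ candidates in epoch $k$.

> **The Optional Exploration Policy**
>
> Epoch $k$ consists of the times $e^{k^2}\le t<e^{(k+1)^2}$. It starts with one block $(i,n)$ for each ordered pair of distinct arms, in increasing order of $n$. The player enters block $(i,n)$ only if the incumbent is $i$. Whenever it is outside a block or resting, it plays the incumbent.
>
> In block $(i,n)$, each of the $J_k$ candidates contributes the AND of four programs:
>
> 1. A mean test on arm $i$, giving $+$ if $\theta_i\ge\theta+\kappa$ and $-$ if $\theta_i\le\theta$, with $r=k^3$.
> 2. The test of Lemma 1(b) for $\Pi$ on arm $n$, giving $+$ if $\alpha(f_n)\ge1-\gamma+\kappa$ and $-$ if $\alpha(f_n)\le1-\gamma$, with $r=\log^2k$.
> 3. A cost test on arm $n$, giving $+$ if $m(f_n)\le\bar m-\kappa$ and $-$ if $m(f_n)\ge\bar m$, with $r=\log^2k$.
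> 4. The AND of $\lceil(2k+1+\log k)/\log\frac{1-2\beta}\beta\rceil$ rounds of $\Pi$ on arm $n$, each with $r=\log^2k$.
>
> The block is the OR of these ANDs, in increasing order of rate, and of a final duel with margin $1/J_k$ and $r=k^3$. On output $-$, arm $n$ becomes the incumbent.

*Fig. 1. The policy built from a family $\mathcal P$ of probes.*

For a fixed list of candidates, a block has length $O(k^9)$, and Steps 2 and 3 have length $O(\log^6k)$. We can therefore let $J_k\le k$ tend to infinity so slowly that, for all $k$ beyond some $k_0$:

- all blocks together take at most $k^{10}$ slots and fit in the epoch;
- Steps 2 and 3 take at most $\sqrt k$ slots in total in each block;
- every listed candidate has $\bar m(1+C_1\gamma)\le\sqrt k$ and at most $k^2$ rounds in Step 4.

These choices do not depend on the instance. Up to epoch $k_0$, the player plays arm 1.

**Lemma 2.** The policy in Fig. 1 has at most $N+s+9$ states. Suppose that for each suboptimal arm $n$, some probe in $\mathcal P$ has $\alpha(f_n)>3/4$ and satisfies (2) for some $\theta<\theta^*$ and $\beta\in(0,1/3)$. Then
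$$\limsup_{T\to\infty}\frac{R_T}{\log T}\le\sum_{n:\Delta_n>0}\Delta_n\rho_n,\qquad \rho_n=\frac{m(f_n)\,[1+C_1(1-\alpha(f_n))]}{\log\frac{1-2\beta}\beta},\tag{3}$$
where $\rho_n$ is computed from the probe for arm $n$.

*Proof.* Each of the four steps and the duel uses at most $s+7$ states, so a block uses at most $s+9$. All blocks share these states, because the clock identifies $(i,n)$. Another $N$ states hold the incumbent outside the blocks.

*Choice of the incumbent.* Let $k$ be so large that $1/J_k$ is below every positive difference of means. Some Step 1 or duel errs in epoch $k$ with probability at most $\delta_k=N^2(k+1)e^{-k^3}$. In the absence of such errors, an optimal incumbent is never replaced by a suboptimal one.

Fix an optimal arm $n^*$. In the absence of those errors, a suboptimal incumbent survives its block against $n^*$ only if Step 4 outputs $+$ for a candidate with $\theta<\theta^*$. By (2) and Lemma 1(a), this has conditional probability at most $e^{-(2k+1)}/k$ for each candidate. If $p_k$ is the probability that the incumbent is suboptimal after the blocks of epoch $k$, then
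$$p_k\le e^{-(2k+1)}p_{k-1}+\delta_k.$$
Since $\sum_k\delta_ke^{(k+1)^2}<\infty$, the sequence $p_ke^{(k+1)^2}$ is bounded. The expected number of slots in epoch $k$ with a suboptimal incumbent is thus at most
$$k^{10}(p_{k-1}+\delta_k)+p_ke^{(k+1)^2}=O(1).$$

*Cost of exploration.* Consider a block $(i,n)$ entered with $i$ optimal and $n$ suboptimal. At most one block is entered for each $n$ in an epoch. Fix $\rho>\rho_n$. By rational approximation, some candidate of rate at most $\rho$ satisfies the conditions for $+$ in Steps 1–3. It is listed for all large $k$.

Except with probability $O(ke^{-\log^2k})$, Steps 1–3 make no error. Then some candidate reaches Step 4, and the first to do so has rate at most $\rho$, $\alpha(f_n)>1-\gamma$, and $m(f_n)<\bar m$.

Condition on the history at the start of Step 4 for such a candidate. Whether a call is executed depends only on earlier calls. By Lemma 1(a), the step therefore plays arm $n$ at most $\rho(2k+1+\log k)+\sqrt k$ times in expectation. Except with probability $k^2e^{-\log^2k}$, it outputs $+$, and the remainder of the block is spent resting.

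Each exceptional event costs at most $k^{10}$ plays, and so contributes $o(1)$ in expectation. Including Steps 2 and 3, the block plays arm $n$ at most $2\rho k+o(k)$ times in expectation. Summing over $k\le\sqrt{\log T}$ and letting $\rho\downarrow\rho_n$ proves (3). ∎

### B. Logarithmic Regret with $N+16$ States

**Theorem 1.** There is a policy with $N+16$ states such that $R_T(\mathcal F)=O(\log T)$ for every $\mathcal F\in\mathcal M^N$. The policy depends only on $N$ and $\mathcal M$. The implied constant depends on $\mathcal F$.

*Proof.* Let $\mathcal P$ consist of the negated mean tests with $r=2$ and all pairs of rational thresholds. These have $s=7$ states. For a suboptimal arm $n$, choose both thresholds strictly between $\theta_n$ and $\theta^*$. Then $\alpha(f_n)\ge1-e^{-2}>3/4$, and (2) holds with $\beta=e^{-2}<1/3$. Apply Lemma 2. ∎

### C. Near-Optimal Leading Constant

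To make $\rho_n$ close to $1/K(f_n,\theta^*)$, we bet against the hypothesis that arm $n$ is good and track the logarithm of the capital. We first choose the bet. A *rational step function* has finitely many steps, with rational breakpoints and values.

**Lemma 3.** Let $f\in\mathcal M$, $\mathbb E_fX+c\le\theta^*\le1-c$, and $0<u\le1/100$. Then
$$K:=K(f,\theta^*)\ge K_0:=2(c/2)^{2p/(p-1)}.$$
There are $\theta<\theta^*$ and a positive rational step function $W$ with $|\log W|=O(\log\frac1{cu})$ such that
$$\mathbb E_gW\le1\ \text{ for all }g\in\mathcal M\text{ with }\mathbb E_gX\ge\theta,\qquad \mathbb E_f\frac1W\le1,\qquad \mathbb E_f\log W\ge(1-4u)K.$$
For $\mathcal M_\infty$ and any maximizer $\Lambda$ in (1), one can also ensure that $\sup|\log W|$ exceeds $\sup_{[0,1]}|\log\Lambda|$ by arbitrarily little.

*Proof.* If $g\in\mathcal M$ has mean at least $\theta^*$, Hölder's inequality gives
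$$c\le\int|x|\,d|f-g|\le2\,\mathrm{TV}(f,g)^{1-1/p}.$$
Pinsker's inequality then gives $K\ge K_0$.

Let $\Lambda$ attain (1) at $\theta^*$. For $\mathcal M_\infty$, extend it continuously by constants outside $[0,1]$. From $\Lambda(1)\ge0$ we get $\lambda_1\le1/c$, so $\mathbb E_f\Lambda\le3/c$. Set $B=3/(cuK_0)$ and $\Lambda_1=u+(1-u)\min(\Lambda,B)$. By concavity and the inequality $\log^+y\le y$,
$$\mathbb E_f\log\Lambda_1\ge(1-u)\big(K-\mathbb E_f\Lambda/B\big)\ge(1-2u)K.$$

The function $\Lambda_1$ is continuous, takes values in $[u,B]$, and has limits at $\pm\infty$. For any small $\kappa\in(0,uK_0/2]$, choose a rational step function $\Lambda_2$ with $e^{-2\kappa}\Lambda_1\le\Lambda_2\le e^{-\kappa}\Lambda_1$. If $g\in\mathcal M$ has mean at least $\theta$, where $\theta<\theta^*$, then
$$\mathbb E_g\Lambda_2\le e^{-\kappa}\big(1+\lambda_1(\theta^*-\theta)\big).$$
This is at most one for $\theta$ close to $\theta^*$.

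Finally, $h(t)=\mathbb E_f\log(1-t+t\Lambda_2)$ is concave on $[0,1]$, with $h(0)=0$ and $h(1)\ge(1-3u)K$. Choose a rational $t>0$ slightly below a maximizer, so that $h(t)\ge(1-4u)K$ and $h'(t)\ge0$. Put $W=1-t+t\Lambda_2$. Then $1-\mathbb E_f[1/W]=th'(t)\ge0$. Capping at $B$ and mixing with $1$ do not increase the absolute logarithm, which proves the bounds on $|\log W|$. ∎

The logarithm of the capital may move in very small steps over a long range. The next lemma tracks it through nested intervals. The calendar identifies the intervals, so the numbers of states used at different scales add instead of multiplying.

**Lemma 4.** Let $W$ be a positive step function with $|\log W|\le z$. Let $v\in(0,1]$ and $\eta\in(0,1/10]$. Put $a_j=2^{j-1}\eta\sqrt v$, let $J$ be the least index with $a_J\ge(1+z)/\eta^2$, and set $H=a_J$. There are probes $\Pi_1,\Pi_2,\dots$, determined by $(W,z,v,\eta)$, each with
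$$O\Big(\eta^{-1}\min\big\{J\log J+z\log H,\ J(1+z/\sqrt v)\big\}\Big)\tag{4}$$
states, such that:

(a) If $\mathbb E_gW\le1$, every $\Pi_M$ has $\alpha(g)\le e^{-H}$.

(b) If $\mathbb E_f[1/W]\le1$ and $\mu:=\mathbb E_f\log W\ge v$, then for all large $M$ the probe $\Pi_M$ has
$$m(f)\le(1+102\eta^2)H/\mu,\qquad \alpha(f)\ge1-303\eta^2.$$

*Proof.* We define a walk, implement it on a calendar, and bound the loss caused by rounding.

*Intervals and grids.* A level-$j$ interval has the form $I=[y-a_j,y+a_j]$. For $j\ge1$, its *marks* are $y$ and $y\pm a_j/2$. A point $x\in I$ *selects* a level-$(j-1)$ interval:

- the left half of $I$ if $x\le y-a_j/4$;
- the right half if $x\ge y+a_j/4$;
- the middle half otherwise.

The selected interval contains $x$. Each of its endpoints that is interior to $I$ is a mark at distance at least $a_j/4$ from $x$.

The grid of a level-0 interval consists of its two endpoints. For $j\ge1$, put $b_j=\min(1,a_j)$ and define offsets
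$$d_0=0,\qquad d_{i+1}=d_i+\eta\max\{\sqrt v,\ \min(1,d_i),\ b_j/\sqrt J\},$$
stopping once $d_i\ge\min(z,2a_j)$. The grid of $I$ consists of the points $w\pm d_i$, for its three marks $w$, clipped to $I$.

There are at most $2+z/(\eta\sqrt v)$ offsets. For a second bound, note that they reach $b_j/\sqrt J$ within $\lceil1/\eta\rceil$ steps and then grow geometrically while below 1. Hence there are $O(\eta^{-1}\log J)$ offsets when $2a_j\le1$, and $O(\eta^{-1}(\log J+z))$ on each of the $O(\log H)$ other levels. One grid from each level therefore gives a total size bounded by (4).

*The walk.* The walk has a position $x$ and intervals $x\in I_0\subset\dots\subset I_J=[-H,H]$. Initially $x=0$, and $x$ selects $I_{J-1},\dots,I_0$ in turn. One move is as follows.

1. Play the arm, and put $Z=\log W(X)$ and $x'=x+Z$. If $x'\notin I_J$, stop at $x'$ and output its sign.
2. Otherwise let $j$ be the least index with $x'\in I_j$. Call $j$ the *level* of the move. Round $x'$ randomly to one of two grid points of $I_j$ that bracket it, preserving the expectation of $e^{x'}$.
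3. From the rounded position, select $I_{j-1},\dots,I_0$ anew.

If $j\ge1$, the jump left $I_{j-1}$ through a mark $w$ of $I_j$, and $|x'-w|\le\min(|Z|,2a_j)$. We bracket $x'$ by consecutive offsets from $w$, on the same side of $w$ as $x'$. The width $h$ of the bracket then satisfies
$$h^2\le\eta^2\big(v+\min(1,Z^2)+\mathbf 1\{j\ge1\}\,b_j^2/J\big).\tag{5}$$
This also holds for $j=0$. For a stopping move, set $h=0$.

*The calendar.* The states are two absorbing outputs and the pairs $(j,\text{index of a point in the grid of }I_j)$. After a move of level $j$, the probe is in the corresponding level-$j$ state.

Given $I_j,\dots,I_J$, define $\mathrm{Serve}(j)$ recursively. It makes $M$ sweeps through the grid of $I_j$. For each grid point $x$, it does the following.

- Let $x$ select $I_{j-1},\dots,I_0$.
- Allot one slot in which the level-$j$ state for $x$ makes a move and all other states rest.
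- Run $\mathrm{Serve}(0),\dots,\mathrm{Serve}(j-1)$ for the selected intervals.

At the end of $\mathrm{Serve}(j)$, all level-$j$ states are sent to output $-$. We call this a timeout. The probe $\Pi_M$ is $\mathrm{Serve}(J)$, started in the level-$J$ state for $0$.

The intervals in use at each slot depend only on time. By induction, no state below level $j$ is occupied when $\mathrm{Serve}(j)$ turns to a new grid point. An interval is therefore replaced only when no state refers to it, and the probe follows the walk exactly until a timeout.

States above level $j$ rest throughout $\mathrm{Serve}(j)$. A probe that times out at level $j$ was thus at that level at the start of every sweep, and moved at least once in each. So a timeout requires $\tau>M$, where $\tau$ is the number of moves of the walk.

*Part (a).* Let $x_t$ be the position after $t$ moves. Under $g$, the process $e^{x_t}$ is a nonnegative supermartingale started at 1. It exceeds $e^H$ with probability at most $e^{-H}$.

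*Part (b).* Let $\xi$ be the rounding error of a move. Conditionally on the past and on $Z$, we have $\mathbb Ee^\xi=1$. Applying Hoeffding's lemma to $\xi$ and to $-\xi$ gives
$$\mathbb E\xi\ge-h^2/8,\qquad \mathbb Ee^{-\xi}\le e^{h^2/4}.$$
Put $D_t=\frac14\sum_{i\le t}h_i^2$ and $y_t=x_t+D_t$. Then $e^{-y_t}$ is a supermartingale under $f$. Fix an integer $L$, and let $\sigma=\min(\tau,L)$ and $G=\mathbb Ey_\sigma$. Wald's identity and the stopping rule give
$$\mu\,\mathbb E\sigma\le G\le H+z+\mathbb ED_\sigma.\tag{6}$$

The function $\psi(x)=e^{-x}-1+x$ satisfies $\min(1,x^2)\le3\psi(x)$. Hence $\mathbb E\min(1,Z^2)\le3\mu$. The first two terms inside the parentheses in (5), summed up to $\sigma$, therefore have expectation at most $4G$.

For the third term, fix $j\ge1$. Cut the time interval $[0,\sigma]$ after every move of level at least $j$. These are the moves at which $I_{j-1}$ is selected anew. Write $\delta x,\delta y,\delta D$ for the increments over a piece. If a piece ends with a move of level exactly $j$, the position has reached or passed a mark at distance at least $a_j/4$ from its start. For such a piece,
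$$b_j^2\le16\min(1,(\delta x)^2)\le32\min(1,(\delta y)^2)+32\,\delta D\le96\,\psi(\delta y)+32\,\delta D.$$
The cuts are bounded stopping times, so $\mathbb Ee^{-\delta y}\le1$ for each piece. It follows that $\mathbb E\sum\psi(\delta y)\le G$. The sum of $b_j^2$ over the moves of level $j$ thus has expectation at most $96G+32\,\mathbb ED_\sigma$.

Summing (5) over all moves and levels gives
$$4\,\mathbb ED_\sigma\le\eta^2(100G+32\,\mathbb ED_\sigma),$$
and so $\mathbb ED_\sigma\le50\eta^2G$. Since $z\le\eta^2H$, inequality (6) yields $G\le(1+102\eta^2)H\le3H$. Letting $L\to\infty$,
$$\mathbb E\tau\le(1+102\eta^2)H/\mu,\qquad \mathbb ED_\tau\le150\eta^2H.$$
The first inequality bounds $m(f)$.

If the walk stops below $-H$, then $y_\tau<-H/2$ or $D_\tau\ge H/2$. These events have probabilities at most $e^{-H/2}\le2\eta^2$ and $300\eta^2$. For large $M$, a timeout has probability at most $\eta^2$. This bounds $\alpha(f)$. ∎

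**Theorem 2.** Let $c,\epsilon\in(0,1/4]$ and $Q=\epsilon^{-1/2}\log(1/c)$.

(a) There is a policy with $N+O(Q\log^2Q)$ states that has regret $O(\log T)$ on every instance in $\mathcal M^N$ and satisfies
$$\limsup_{T\to\infty}\frac{R_T(\mathcal F)}{\log T}\le(1+\epsilon)\,C^*(\mathcal F)\tag{7}$$
on every $c$-separated instance.

(b) Let $\mathcal M=\mathcal M_\infty$. If (7) is required only on $c$-separated Bernoulli instances with means in $[1/4,3/4]$, then $N+O(\epsilon^{-1/2}\log\frac1{c\epsilon})$ states suffice. On these instances $C^*$ is the Lai–Robbins constant.

*Proof.* Set $u=\eta^2=\epsilon/C$, where $C$ is a large absolute constant. Let $\mathcal P$ contain the probes of Theorem 1 and all probes of Lemma 4 with rational $W,z,v$ that fit the state budget. This family is countable. Its mean tests ensure logarithmic regret on every instance.

For a suboptimal arm $n$ of a $c$-separated instance, take $W$ and $\theta$ from Lemma 3. Lemma 4 gives a probe satisfying (2) with $\beta=e^{-H}$. Since $\log\frac{1-2\beta}\beta\ge H-1\ge(1-u)H$,
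$$\rho_n\le\frac{(1+102u)(1+303C_1u)}{(1-u)(1-4u)\,K(f_n,\theta^*)}\le\frac{1+\epsilon}{K(f_n,\theta^*)}.$$
Lemma 2 gives (7), provided this probe fits the budget.

For (a), choose $v\in[K_0/4,K_0/2]$ and $z=O(\log\frac1{c\epsilon})$. Then $J$ and $z$ are $O(\log(1/c)\log Q)$, while $\log J$ and $\log H$ are $O(\log Q)$. The first bound in (4) is $O(Q\log^2Q)$.

For (b), consider
$$\Lambda(x)=1+\frac{\Delta_n(\theta^*-x)}{\theta^*(1-\theta^*)}.$$
It is feasible in (1), and on $\{0,1\}$ it equals the likelihood ratio of the two Bernoulli laws. Hence it is a maximizer, and $K(f_n,\theta^*)$ equals the Bernoulli divergence $\mathrm{kl}(\theta_n,\theta^*)\ge2\Delta_n^2$. Also $|\log\Lambda|\le4\Delta_n$ on $[0,1]$. We may thus take $z\in[5\Delta_n,6\Delta_n]$ and $v\in[\Delta_n^2/2,\Delta_n^2]$. The second bound in (4) gives the claim. ∎

## IV. Lower Bounds on Memory

The bounds in this section apply to all uniformly good policies in the sense of Definition 1. Both compare the laws of the memory state under two instances.

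**Lemma 5.** Let arm $n$ be suboptimal under $\mathcal F$ and uniquely optimal under $\mathcal F'$. For a policy that is uniformly good on these two instances, let $P_t,P_t'$ be the respective laws of $Y_t$, and let $D_t=\mathrm{KL}(P_t\|P'_t)$. Then
$$\max_{t\le T}D_t\ge(1-o(1))\log T.$$

*Proof.* Fix $a\in(0,1)$. The sum over $t\le T$ of $\Pr(A_t=n)+\Pr'(A_t\ne n)$ is $o(T^a)$. For large $T$, some term is therefore at most $T^{a-1}$. The arm $A_t$ is drawn from $Y_t$ by the same rule under both instances. For this $t$, data processing gives
$$D_t\ge(1-T^{a-1})(1-a)\log T-\log2.$$
Let $a\downarrow0$. ∎

### A. Under General Reward Distributions

**Theorem 3.** Let $\mathcal M$ be either class. For every sufficiently small $c$, there is a $c$-separated instance on which every uniformly good policy with $S$ states has
$$\liminf_{T\to\infty}\frac{R_T}{\log T}\ge\Big(1+\frac1{4608\,(1+2S/J)^2}\Big)C^*,\qquad J=\Big\lfloor\tfrac13\log_2\tfrac1c\Big\rfloor.\tag{8}$$
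In particular, for $\epsilon\le10^{-5}$, a uniformly good policy satisfying (7) on all $c$-separated instances has $\Omega(\epsilon^{-1/2}\log(1/c))$ states.

*Proof.* *The instance.* Put $B=2^J$, and let $g$ have density proportional to $x^{-3}$ on $[1,B]$. For $\mathcal M_p$, set
$$h(x)=x-\frac{|x|^p}{2pB^{p-1}},\qquad \lambda=\frac1{2^{p/(p-1)}B}.$$
For $\mathcal M_\infty$, set $h(x)=x$ and $\lambda=1/(2B)$. In both cases $1/2\le h'\le1$ on $[0,B]$. Define
$$\Lambda=1-\lambda(h-\mathbb E_gh),\qquad df=\Lambda\,dg.$$
We have $1/2\le\Lambda\le3/2$ on $[0,B]$, and $f$ is a probability law. For $\mathcal M_p$, the maximum of $h$ on $\mathbb R$ is at most $2^{1/(p-1)}B$, so $\Lambda\ge1/2$ on $\mathbb R$.

Since $\Lambda$ decreases on $[1,B]$, we have $\mathbb E_fX^p\le\mathbb E_gX^p$. Also,
$$\mathbb E_gX-\mathbb E_fX=\lambda\,\mathrm{Cov}_g(X,h(X))\ge\tfrac\lambda2\mathrm{Var}_gX=\Omega(1/B).$$

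Give arm 1 the law $g$ and all other arms the law $f$. Divide the rewards by $(\mathbb E_gX^p)^{1/p}\le B$ for $\mathcal M_p$, and by $B$ for $\mathcal M_\infty$. The instance now lies in $\mathcal M^N$. Its gaps are $\Omega(B^{-2})$, which exceeds $c$ for small $c$. As $B\to\infty$, its best mean tends to a limit below one. For $p<2$ this follows from strict Jensen's inequality, and otherwise the limit is zero. So the instance is $c$-separated for small $c$.

After scaling, $\Lambda$ is feasible in (1) at $\theta^*$. Hence $K(f,\theta^*)=\mathrm{KL}(f\|g)$. Divergences do not change under scaling, so we continue in the original units.

*Information lost in one observation.* Let $Y$ be a randomized function of $X$ with at most $S$ values, with laws $f_Y$ and $g_Y$. Their likelihood ratio is $\mathbb E_g[\Lambda\mid Y]$. The second derivative of $x\log x$ is at least $2/3$ on $[1/2,3/2]$, so
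$$\mathrm{KL}(f\|g)-\mathrm{KL}(f_Y\|g_Y)\ge\tfrac13\mathbb E_g\mathrm{Var}_g(\Lambda\mid Y)\ge\tfrac{\lambda^2}3\,\mathbb E_g\,\mathrm{dist}(h(X),V)^2,\tag{9}$$
where $V$ is the set of at most $S$ values of $\mathbb E_g[h(X)\mid Y]$.

For $0\le j<J$, the intervals $h([2^j,2^{j+1}))$ are disjoint. The $j$th has length at least $2^{j-1}$, and the density of $h(X)$ on it is at least $2^{-3j-2}$. At least $J/2$ of these intervals contain at most $2S/J$ points of $V$.

On an interval of length $l$ containing $k$ points of $V$, the integral of $\mathrm{dist}(\cdot,V)^2$ is at least $l^3/(12(k+1)^2)$. To see this, add the two endpoints to $V$ and use convexity of the cube. Therefore
$$\mathbb E_g\,\mathrm{dist}(h(X),V)^2\ge\frac J{768\,(1+2S/J)^2}.$$
On the other hand, $\mathrm{KL}(f\|g)\le\mathrm{Var}_g\Lambda\le\lambda^2\mathbb E_gX^2\le2J\lambda^2$. With (9), this gives
$$\mathrm{KL}(f_Y\|g_Y)\le(1-\omega)\,\mathrm{KL}(f\|g),\qquad \omega=\frac1{4608\,(1+2S/J)^2}.\tag{10}$$

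*Regret.* In the scaled instance, replace an arm $n\ge2$ by $(1-\kappa)g+\kappa\delta_1$, where $\delta_1$ is the point mass at 1. This law is in $\mathcal M$, and arm $n$ becomes uniquely optimal. Given $Y_t$ and $A_t=n$, the next state is a randomized function of the reward with at most $S$ values. The chain rule, data processing, and (10) give
$$D_{t+1}\le D_t+\Pr(A_t=n)\big[(1-\omega)K(f,\theta^*)-\log(1-\kappa)\big].$$
Sum over $t$, apply Lemma 5, and let $\kappa\downarrow0$. Adding the resulting bounds over $n$ proves (8). Finally, (7) and (8) force $\omega\le\epsilon$, which gives the bound on $S$. ∎

Let $S^*(c,\epsilon)$ be the least number of states of a uniformly good policy that satisfies (7) on all $c$-separated instances. For fixed $N$ and $\mathcal M$, and small $c$ and $\epsilon$, Theorems 2 and 3 give
$$\log_2S^*(c,\epsilon)=\log_2\log\frac1c+\frac12\log_2\frac1\epsilon+O(\log\log Q).$$

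### B. Under Bernoulli Reward Distributions

The preceding argument says nothing about binary rewards. Here we use the fact that the log-likelihood ratio of the memory takes at most $S$ values at any time. Each value has other values nearby at no more than $S-1$ scales. At any remaining scale, a suitably modified divergence gains almost nothing from an observation.

**Theorem 4.** Let a policy with $S$ states be uniformly good on the Bernoulli instances. On every Bernoulli instance with means in $[1/4,3/4]$, each arm with $0<\Delta_n\le1/40$ satisfies
$$\liminf_{T\to\infty}\frac{\mathbb E\tau_n(T)}{\log T}\ge\frac{\log_2(1/(40\Delta_n))}{12(S+1)}\cdot\frac1{\mathrm{kl}(\theta_n,\theta^*)}.\tag{11}$$

*Proof.* Form $\mathcal F'$ by raising $\theta_n$ to a value $\theta'$ slightly above $\theta^*$. Put $k=\mathrm{kl}(\theta_n,\theta')$. All expectations below are under $\mathcal F$.

The laws $P_t$ and $P'_t$ have the same support. Define $\ell_t=\log(P'_t(Y_t)/P_t(Y_t))$, so that $D_t=-\mathbb E\ell_t$. Let $V_t$ be the set of at most $S$ values of $\ell_t$.

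Let $\zeta_t$ be the log-likelihood ratio of the reward at time $t$ under $\mathcal F'$ against $\mathcal F$. It is zero unless $A_t=n$. Given $Y_t$ and $A_t=n$, it satisfies $\mathbb Ee^{\zeta_t}=1$ and $\mathbb E\zeta_t=-k$. For $\theta'$ close to $\theta^*$, we have $|\zeta_t|\le5\Delta_n$. The transition rule is the same under both instances, so
$$e^{\ell_{t+1}}=\mathbb E[e^{\ell_t+\zeta_t}\mid Y_{t+1}].\tag{12}$$

*A divergence at scale $r$.* Fix $r\in[40\Delta_n,1]$, and define
$$w(x)=\begin{cases}x^2,&0\le x\le r,\\ 2r^2-(2r-x)^2,&r\le x\le2r,\\ 2r^2,&x\ge2r.\end{cases}$$
For a finite nonempty set $C\subset\mathbb R$ whose points are at least $4r$ apart, put
$$F_C(\ell)=-\ell-\frac{w(\mathrm{dist}(\ell,C))}{2(1+r)},\qquad \Psi_t=\sup_C\mathbb EF_C(\ell_t).$$
Then $\Psi_1\le0$ and $D_t\le\Psi_t+r^2$.

The function $F_C$ has a Lipschitz derivative. Since $|w'|\le2r$ and $|w''|\le2$, almost everywhere we have
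$$0\le F_C''-F_C'\le2,\qquad\text{and}\qquad F_C''-F_C'\le2r\ \text{ within distance }r\text{ of }C.\tag{13}$$
The second derivative of $F_C$ with respect to $e^\ell$ is $e^{-2\ell}(F_C''-F_C')$. Thus $F_C$ is convex in $e^\ell$, and (12) gives
$$\Psi_{t+1}\le\sup_C\mathbb EF_C(\ell_t+\zeta_t).\tag{14}$$
Similarly, if $F_C''-F_C'\le a$ within distance $5\Delta_n$ of $\ell_t$, then $F_C(\ell)+a\ell$ is concave in $e^\ell$ there. In that case,
$$\mathbb E[F_C(\ell_t+\zeta_t)-F_C(\ell_t)\mid Y_t,A_t=n]\le ak.\tag{15}$$

*Isolated values.* Call $x\in V_t$ *isolated* if no point of $V_t$ lies at a distance in $(r/8,8r]$ from it. We claim that the supremum in (14) may be restricted to sets $C$ that have a point within $r/2$ of every isolated value.

Suppose $C$ has no such point for an isolated $x$. Delete the points of $C$ at distance less than $4r$ from $x$, and insert $x$. Since $|\zeta_t|\le r/8$, each possible value of $\ell_t+\zeta_t$ is either within $r/4$ of $x$ or farther than $7r$ from it.

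- In the first case, its distance to $C$ does not increase.
- In the second case, the deleted points were more than $2r$ away, where $w$ is constant.

So $\mathbb EF_C(\ell_t+\zeta_t)$ does not decrease. Every other isolated value is either within $r/8$ of the new point, or farther than $8r$ from $x$ and keeps any nearby point it had. Repeating the change finitely often proves the claim.

For such a set $C$, (13) lets us take $a=2r$ in (15) when $\ell_t$ is isolated, and $a=2$ otherwise. Summing over time, for every $t\le T$,
$$D_t\le r^2+k\sum_{i\le T}\mathbb E\Big[\mathbf 1\{A_i=n\}\big(2r+2\cdot\mathbf 1\{\ell_i\text{ is not isolated at scale }r\}\big)\Big].\tag{16}$$

*Summing over scales.* Use the scales $r_j=40\Delta_n64^j$, $j\ge0$, that are at most one. Their number $J$ is at least $\frac16\log_2(1/(40\Delta_n))$, and their sum is at most 2. The ranges $(r_j/8,8r_j]$ are disjoint. Each value in $V_i$ therefore fails to be isolated at no more than $S-1$ scales. Adding (16) over the scales gives
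$$JD_t\le2+2(S+1)\,k\,\mathbb E\tau_n(T).$$
Apply Lemma 5 and let $\theta'\downarrow\theta^*$. ∎

Fix $N$ and any factor greater than one. Consider uniformly good policies that stay within this factor of the Lai–Robbins constant on all $c$-separated Bernoulli instances with means in $[1/4,3/4]$. By Theorems 2(b) and 4, the least number of states of such a policy is $\Theta(\log(1/c))$ as $c\to0$.

### C. Under Growing Memory

**Theorem 5.** Let $\mathcal M$ be either class, and allow $S(t)$ states at time $t$, where $S(t)$ is nondecreasing. A uniformly good policy with $R_T/\log T\to C^*$ on every instance with $\theta^*<1$ exists if and only if $S(t)\to\infty$. The condition is also necessary for attaining the Lai–Robbins constant on all Bernoulli instances when the rewards are known to be Bernoulli.

*Proof.* For bounded $S(t)$, Theorem 3 gives an instance on which the optimal constant is exceeded. Theorem 4, with a small enough gap, gives such a Bernoulli instance.

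Suppose $S(t)\to\infty$. Let $\mathcal P$ contain the probes of Theorem 1 and all probes of Lemma 4 with rational $W,z,v,\eta$. Take $k_0$ large enough, and let $J_k$ grow slowly enough, that the policy in Fig. 1 always fits in the available memory. The regret analysis of Lemma 2 is unchanged.

Every instance with $\theta^*<1$ is $c$-separated for some $c>0$. The proof of Theorem 2 then gives (7) for every $\epsilon>0$. The matching lower bound is that of [3]. ∎

## V. Conclusion

With a known moment bound, a deterministic calendar whose exploration slots may be declined gives logarithmic regret using $N+16$ states. Further memory improves only the leading constant. For fixed $N$ and small $c$ and $\epsilon$, a factor $1+\epsilon$ on $c$-separated instances costs $\log_2\log(1/c)+\frac12\log_2(1/\epsilon)$ bits, up to lower-order terms.

Measured in states, our general upper and lower bounds differ by a factor $O(\log^2Q)$. Our calendars are also very long, so the lower-order terms of the regret are large. The results concern the leading constant and do not settle the question of finite-time performance raised in [1].
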